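# Universality of the Microscopic Dirac Spectrum in a Quenched Instanton Liquid with Gaussian Overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the lowest Dirac eigenvalues of a four-dimensional quenched instanton liquid converge in law to those of the chiral Gaussian Unitary Ensemble in the thermodynamic limit, at every fixed density. In the model, the pseudoparticles have independent uniform positions. Given the positions, their overlaps are independent complex Gaussians whose size falls off as the inverse cube of the distance. The condensate that sets the scale is non-random and stays bounded away from zero and infinity. At zero topological charge the lowest modes are extended. In five or more dimensions the same holds, at every density, for any variance profile with Lipschitz logarithm, including exponentially decaying ones. For such general profiles in four dimensions we obtain universality up to a random scale: at large fixed density for $T=0$, and at a density that diverges arbitrarily slowly for $T>0$.

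## 1. Introduction

Shuryak and Verbaarschot proposed that, when chiral symmetry is broken, the smallest eigenvalues of the QCD Dirac operator are distributed like those of a chiral random matrix [1]. For three colors the relevant ensemble is the chiral Gaussian Unitary Ensemble (chGUE), whose microscopic limit is the Bessel process [2]. This limit survives changes of the invariant potential [3] and of the distribution of the matrix elements [4], as well as sparsity [5]. Jackson, Şener and Verbaarschot [6], and independently Guhr and Wettig [7], found that it also survives a deterministic term that imitates temperature.

These are mean field models. The authors of [6] point out that their matrix elements have no dependence on position, and they claim that this omission does not affect the local statistics. The relevance of random matrices to QCD rests on that claim. It is a delocalization problem, because a disordered operator on space-time may have localized low modes.

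The simplest setting for the question is the instanton liquid [8]. Each instanton or anti-instanton carries one zero mode, and the Dirac operator is replaced by the matrix of overlaps between these modes. The overlaps decay as $|x|^{-3}$ at zero temperature and exponentially at high temperature [8, 9]. Simulations of this model gave early evidence for the chGUE [10, 11].

Rigorous results on level statistics in extended systems are recent. Bulk universality is known for band matrices whose width grows as a suitable power of the system size [12]. Yang and Yin proved it for the Anderson model with a disorder that vanishes as a power of the size, and they announce the case of small fixed Gaussian disorder [13]. Their paper builds on, and reviews, a preprint of OpenAI on absolutely continuous spectrum at weak disorder. Each of these results has a small parameter.

We treat the quenched liquid with independent positions, with the orientation factors of the overlaps replaced by independent Gaussians. Our aim is to prove chGUE statistics at every fixed density, however low. We know of no earlier proof of hard edge universality for a spatially extended model at fixed, arbitrarily strong disorder.

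The proof starts from the observation that random positions make the rows of the overlap matrix independent and identically distributed, once the positions of the columns are fixed. The null vector of such rows has an explicit law. This is a consequence of the Crofton formula and the moment map, which are classical tools for random polynomial systems [14]. We show that the resulting nonlinear equation is elliptic uniformly in the disorder, and that this restores unitary invariance on null spaces of any fixed dimension. A sampling argument in the spirit of Tao and Vu [4] (see also [15]) then gives the spectrum.

Section 2 defines the model and states the theorem. Section 3 gives the law of a single zero mode. Section 4 contains deterministic bounds on its Green function, and section 5 uses them to control its fluctuations. In section 6 we recover unitary invariance, and in section 7 we complete the proof. Two elementary lemmas are collected in the appendix.

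## 2. The model and the main result

Space-time is a torus $\Lambda$ of volume $V$. At zero temperature $\Lambda=(\mathbb R/L\mathbb Z)^d$. At a fixed temperature $T>0$ we take $\Lambda=(\mathbb R/L\mathbb Z)^3\times(\mathbb R/T^{-1}\mathbb Z)$ and set $d=3$, so that $d$ always counts the long directions. We write $|x|$ for the distance to the origin and $\langle f\rangle=V^{-1}\int_\Lambda f$.

The variance profile is a positive probability density $s$ on $\Lambda$. It may depend on $L$, but it satisfies
$$|\log s(x)-\log s(x')|\le\kappa|x-x'| \tag{2.1}$$
with a fixed $\kappa\ge1$. Exponentials and power laws are allowed. We call $s$ an *instanton profile* if $d=4$ and, in addition,
$$\kappa^{-1}\le(1+|x|)^6\,s(x)\le\kappa . \tag{2.2}$$

Fix a topological charge $\nu\ge0$. Let $x_1,\dots,x_{n-\nu}$ and $y_1,\dots,y_n$ be independent uniform points of $\Lambda$, and let $\rho=n/V$ be the density. With independent standard complex Gaussians $\gamma_{ij}$, the Dirac operator is
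$$D=\begin{pmatrix}0&M\\M^\dagger&0\end{pmatrix},\qquad M_{ij}=\sqrt{s(x_i-y_j)/\rho}\;\gamma_{ij}. \tag{2.3}$$
It has $\nu$ zero eigenvalues and pairs $\pm\lambda_i$, where $0<\lambda_1\le\lambda_2\le\cdots$. The constant profile gives the chGUE.

Let $\zeta_1<\zeta_2<\cdots$ be the determinantal point process on $(0,\infty)$ with kernel
$$\sqrt{ab}\;\frac{aJ_{\nu+1}(a)J_\nu(b)-bJ_\nu(a)J_{\nu+1}(b)}{a^2-b^2}.$$
We use the following classical result [2]. Let $\mathcal W=ZZ^\dagger$, where $Z$ is a $k\times(k+\nu)$ standard complex Gaussian matrix. For fixed $l$, as $k\to\infty$,
$$\text{the $l$ smallest eigenvalues of }4k\mathcal W\ \Longrightarrow\ (\zeta_1^2,\dots,\zeta_l^2). \tag{2.4}$$

We let $L\to\infty$ in one of three regimes.

- **(A)** $T=0$, the density $\rho>0$ is fixed and arbitrary, and either $s$ is an instanton profile or $d\ge5$.
- **(B)** $T=0$, $d=4$, and $\rho$ is fixed and at least a constant $\rho_0(\kappa)$.
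- **(C)** $T>0$ is fixed and $\rho\to\infty$, at any rate.

**Theorem.** *Assume (2.1).*

1. *In regime (A) there are numbers $\Sigma_n\ge1$, bounded uniformly in $n$, such that for every $l$*
$$2n\Sigma_n\,(\lambda_1,\dots,\lambda_l)\ \Longrightarrow\ (\zeta_1,\dots,\zeta_l). \tag{2.5}$$
2. *In regimes (B) and (C), (2.5) holds with random variables $\Sigma_n\ge1$ defined on an extension of the probability space. The left side of (2.5) is asymptotically independent of $\log\Sigma_n$.*
3. *Let $\nu=0$ and fix $i$. With probability tending to one, every component of the normalized eigenvector of $D$ with eigenvalue $\lambda_i$ has squared modulus at most $n^{-1+\delta}$. Here $\delta>0$ is arbitrary in regime (A), and $\delta=C(\kappa)\rho^{-1/2}$ in regime (B).*

Asymptotic independence means that the bounded Lipschitz distance between the joint law and the product of its marginals tends to zero. In all three regimes the ratios $\lambda_i/\lambda_1$ have the chGUE limit, with no free parameter. For $\nu=0$, (2.5) gives $\mathbb P(n\Sigma_n\lambda_1>t)\to e^{-t^2}$.

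Below, $C$ and $c$ are positive constants that depend only on $d,\kappa,T$. Any further dependence is shown by a subscript. All estimates are meant for large $n$.

## 3. Reduction to a single zero mode

We probe $M$ by attaching $k\ge1$ extra columns. The integer $k$ is fixed until section 7. Put $N=n+k$ and
$$s_j(x)=s(x-y_j)\quad(j\le n),\qquad s_j(x)=1/V\quad(j>n).$$
Each $s_j$ is a probability density obeying (2.1). By a *row* we mean a vector $b_j=\sqrt{s_j(x)/\rho}\,\gamma_j$, $j\le N$, with $x$ uniform and $\gamma_j$ independent standard complex Gaussians.

Let $\Gamma$ be an $(n-\nu)\times k$ standard Gaussian matrix independent of $M$ and of the positions. Given $y=(y_1,\dots,y_n)$, the matrix $(M,\Gamma/\sqrt n)$ consists of independent rows. We add further independent rows until there are $N-1$. Their common null vector is the *zero mode*.

For any $z\in\mathbb C^N\setminus\{0\}$ define
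$$U(x)=\log\sum_js_j(x)|z_j|^2,\qquad \mathcal U=U-\langle U\rangle,\qquad h_\pm=\frac{e^{\pm U}}{\int e^{\pm U}},$$
$$F_\pm(z)=\log\langle e^{\pm\mathcal U}\rangle\ge0,\qquad \Sigma(z)^2=e^{F_++F_-}=\langle e^U\rangle\langle e^{-U}\rangle .$$
The functions $F_\pm$ are smooth on $\mathbb P^{N-1}$. Since $\int e^U=|z|^2$,
$$F_+=\log|z|^2-\langle U\rangle-\log V. \tag{3.1}$$

When no $z_j$ vanishes we also put
$$u_j=\log|z_j|^2,\qquad p_j=s_j\,e^{u_j-U},\qquad m_j=\int p_j,\qquad q_j=\frac{p_j}{m_j},\qquad\theta_j=\frac{m_j}V .$$
Then $\sum_jp_j(x)=1$ and $\sum_j\theta_j=1$. The function $U$ is $\kappa$-Lipschitz. Hence $q_j$ and $h_\pm$ are probability densities with $2\kappa$-Lipschitz logarithms, and
$$q_j\le C,\qquad h_\pm\le\min\big(C,\ e^{\operatorname{osc}U}/V\big), \tag{3.2}$$
where $\operatorname{osc}U=\max U-\min U$. For $|z|=1$ we have $h_+=e^U$ and $m_j=|z_j|^2\int s_je^{-U}$. With Jensen's inequality this gives
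$$|z_j|^2\le m_j\int s_jh_+\le\theta_j\,e^{\operatorname{osc}U},\qquad\qquad\theta_j=\Sigma(z)^2|z_j|^2\quad(j>n). \tag{3.3}$$

For $v\in\mathbb R^N$ let
$$a_v(x)=\sum_lp_l(x)v_l,\qquad v^\circ(x,l)=v_l-a_v(x).$$
Write $\int f\,d\mu=\sum_l\int f(x,l)p_l(x)\,dx$, and set
$$\mathcal E(v,v')=\int v^\circ v'^{\circ}\,d\mu,\qquad\mathcal E(v)=\mathcal E(v,v).$$
The derivative of $U(x)$ with respect to $u$ in the direction $v$ is $a_v(x)$. Higher derivatives are the higher cumulants of $v$ under $p(x)$. In particular $\langle U\rangle$, as a function of $u$, has gradient $\theta$ and Hessian $H=\mathcal E/V$. The Hessian is positive definite modulo constant vectors.

Finally, introduce on $\mathbb P^{N-1}$ the two Kähler forms
$$\omega=\frac i{2\pi}\partial\bar\partial\langle U\rangle,\qquad\omega_0=\frac i{2\pi}\partial\bar\partial\log|z|^2 .$$
The next lemma is classical in substance [14].

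**Lemma 1.** *Fix $y$.*

*(i) Let $W$ be the null space of $N-r$ independent rows. For every smooth $(r-1,r-1)$-form $\Omega$,*
$$\mathbb E\int_{\mathbb P(W)}\Omega=\int_{\mathbb P^{N-1}}\Omega\wedge\omega^{N-r}.$$
*Given $W$, the line cut out of it by $r-1$ further rows has law $\omega^{r-1}$ on $\mathbb P(W)$.*

*(ii) The map $u\mapsto\theta$ is a diffeomorphism from $\mathbb R^N$ modulo constants onto the open simplex. For the zero mode, $\theta$ is uniform on the simplex. The relative phases of the $z_j$ are independent, uniform, and independent of $\theta$.*

*Proof.* Given its position $x$, a row is a multiple of a standard Gaussian functional for the Hermitian form $z\mapsto e^{U(x)}$. For a fixed projective subspace $P$, the Crofton formula therefore reads
$$\mathbb E\Big[\int_{P\cap\{b\cdot z=0\}}\Omega\ \Big|\ x\Big]=\int_P\Omega\wedge\frac i{2\pi}\partial\bar\partial U(x).$$
Averaging over $x$ and iterating proves (i).

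For (ii), the map is injective by strict convexity. It is onto because $\langle U\rangle-\max_ju_j$ is bounded, so that $\langle U\rangle-\theta\cdot u$ attains its minimum for each $\theta$ in the open simplex. In the coordinates $z_j=e^{u_j/2+i\phi_j}$ with $z_N=1$,
$$\omega^{N-1}=(N-1)!\,\det(H_{jl})_{j,l<N}\prod_{j<N}\frac{du_j\,d\phi_j}{2\pi}=(N-1)!\prod_{j<N}\frac{d\theta_j\,d\phi_j}{2\pi}.\qquad\square$$

We may thus generate the moduli of the zero mode by solving
$$\theta_j(u)=\xi_j/|\xi|,\qquad|\xi|=\sum_l\xi_l, \tag{3.4}$$
where the $\xi_j$ are independent mean one exponentials, independent of $y$. This is the dual equation of entropic optimal transport between Lebesgue measure and the weighted columns. Lower bounds on the Hessian of such problems are familiar on bounded domains [16]. We need bounds with the correct dependence on the volume.

## 4. The Green function of the zero mode

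Everything in this section is deterministic and holds for all $y$ and $u$. Define the increasing function
$$\psi(K)=K+\begin{cases}K^{1/2}/\log(e+1/K)&\text{in (A)},\\K^{1/2}&\text{in (B)},\\K^{1/3}&\text{in (C)}.\end{cases}$$

**Lemma 2.** *If $\beta$ is a probability vector with $\beta_j\le Km_j$ for all $j$, then*
$$(\beta\cdot v-\theta\cdot v)^2\le C\psi(K)\,\mathcal E(v)\qquad\text{for all }v .$$

*Proof.* Write $a=a_v$. We first show that
$$\frac1V\sum_\eta\varepsilon(|\eta|)\,|\hat a(\eta)|^2\le C\mathcal E(v), \tag{4.1}$$
where $\eta$ runs over the momenta of $\Lambda$. Here $\varepsilon(t)=t^2\log(e+1/t)$ for an instanton profile, and $\varepsilon(t)=t^2$ otherwise.

The gradient $\nabla a(x)$ is the covariance of $v_j$ and $\nabla\log s_j(x)$ under $p(x)$. By (2.1), $\int|\nabla a|^2\le\kappa^2\mathcal E(v)$. This is (4.1) with $\varepsilon(t)=t^2$.

An instanton profile satisfies $s*s\le Cs$, because one of $|x'|$ and $|x-x'|$ is at least $|x|/2$. Hence $s_j\ge c\,s*s_j$ for all $j\le N$, that is,
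$$p_j(x)\ge c\int s(x-x')\,e^{U(x')-U(x)}\,p_j(x')\,dx'.$$
Multiply by $(v_j-a(x))^2$, sum over $j$, and apply Jensen's inequality to $p(x')$. This gives
$$\mathcal E(v)\ge c\iint\frac{e^{U(x')-U(x)}\,(a(x')-a(x))^2}{(1+|x-x'|)^6}\ \ge\ c\iint\frac{(a(x')-a(x))^2}{(1+|x-x'|)^6}.$$
In the last step we symmetrized in $x,x'$ and used $\cosh\ge1$. For $0<|\eta|\le1$ the Fourier multiplier of the right side is at least
$$c\int_{|x|\le1/|\eta|}\frac{(\eta\cdot x)^2}{(1+|x|)^6}\,dx\ge c\,\varepsilon(|\eta|).$$
The gradient bound covers $|\eta|>1$. This proves (4.1).

Now let $h=\sum_j\beta_jq_j$, a probability density with $h\le K$. By Jensen's inequality,
$$\Big(\beta\cdot v-\int ha\Big)^2\le\sum_j\beta_j\int q_j\,(v_j-a)^2\le K\mathcal E(v).$$
Since $\theta\cdot v=\langle a\rangle$, (4.1) gives
$$\Big(\int ha-\theta\cdot v\Big)^2\le C\mathcal E(v)\,\frac1V\sum_{\eta\ne0}\frac{|\hat h(\eta)|^2}{\varepsilon(|\eta|)} .$$
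Split the sum at $|\eta|=t:=\min(1,K^{1/d})$. Below $t$, use $|\hat h|\le1$ and sum over dyadic shells, which converges because $d\ge3$. Above $t$, use $V^{-1}\sum|\hat h|^2\le K$. The total is at most $C(t^d+K)/\varepsilon(t)\le C\psi(K)$. $\square$

For $x\in\Lambda$ define the Green function $g^x\in\mathbb R^N$ by
$$\mathcal E(g^x,v)=a_v(x)-\theta\cdot v\quad\text{for all }v,\qquad\theta\cdot g^x=0. \tag{4.2}$$
Let $B=1$ in regime (A) and $B=\log V$ in regime (B).

**Lemma 3.** *In regimes (A) and (B),*
$$\mathcal E(g^x)\le C,\qquad|g^x_j|\le C,\qquad\sum_jm_j(g^x_j)^2\le CB. \tag{4.3}$$
*In regime (A) we also have*
$$\Big(\int|g_j^x|^{4/3}dx\Big)^{3/4}\le\frac{CV^{1/4}}{\log V}. \tag{4.4}$$

*Proof.* By (3.2), Lemma 2 applies to $\beta_j=p_j(x)$ with $K=C$. This gives $\mathcal E(g^x)\le C$. It follows that $a_{g^x}(x')=\mathcal E(g^x,g^{x'})$ is bounded and symmetric in $x,x'$. Taking for $v$ the coordinate vector $e_j$ in (4.2), we find
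$$g^x_j=q_j(x)-\frac1V+\int q_j(x')\,a_{g^{x'}}(x)\,dx'. \tag{4.5}$$
Hence $|g^x_j|\le C$.

Next we use Stampacchia's truncation [17]. Regard $m$ as a measure of total mass $V$ on the columns, and let $g_*$ be a median of $g=g^x$. For $t>0$ put
$$S=\{g\ge g_*+t\},\qquad S'=\{g\le g_*\},\qquad v=\min((g-g_*)_+,t).$$
Then $m(S)\le m(S')$. Since $v$ is a nondecreasing 1-Lipschitz function of $g$,
$$\mathcal E(v)\le\mathcal E(g,v)\le t .$$
If $S$ is not empty, apply Lemma 2 to the normalized restrictions of $m$ to $S$ and to $S'$. We obtain $t^2\le C\psi(1/m(S))\,t$.

The decreasing rearrangement of $(g-g_*)_+$ at the point $\sigma$ is therefore at most $C\min(1,\psi(1/\sigma))$. The same holds for $(g-g_*)_-$. As $g$ has mean zero, for $1\le w\le2$ we get
$$\sum_jm_j|g_j|^w\le CB_w,\qquad B_w=\int_0^V\min(1,\psi(1/\sigma))^w\,d\sigma .$$
We have $B_2\le CB$, which completes (4.3).

By Jensen's inequality, $\int|a_v|^w\le\sum_jm_j|v_j|^w$. So (4.5) gives $\int|g^x_j|^w\,dx\le CB_w$. In regime (A), $B_{4/3}\le CV^{1/3}(\log V)^{-4/3}$, which is (4.4). $\square$

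Four dimensions are marginal for the last bound in (4.3). The tail of the instanton overlap supplies the logarithm that makes $B_2$ finite.

## 5. Fluctuations of the zero mode at fixed density

In this section we work in regimes (A) and (B), and we regard $u$ as a function of $(y,\xi)$ through (3.4). Put
$$\alpha=V/|\xi|,\qquad\partial_j=\partial/\partial\xi_j .$$
Let $h$ be the uniform density on the unit ball about a point $x_0$, and let $\Phi=\int h\,\mathcal U$. Then $|\Phi-\mathcal U(x_0)|\le\kappa$ and $|\Phi|\le CL$. By translation invariance, $\mathbb E\Phi=0$.

**Lemma 4.** *We have $\partial_j\mathcal U(x)=\alpha g^x_j$. Moreover,*
$$|\partial_j\Phi|\le C\alpha,\qquad\sum_j\xi_j(\partial_j\Phi)^2\le C\alpha B,\qquad\sum_j\xi_j(\partial_j^2\Phi)^2\le C\alpha^3B. \tag{5.1}$$

*Proof.* A dot denotes $\partial_j$. From $m=\alpha\xi$ we get
$$\dot m=\alpha(e_j-\theta),\qquad\ddot m=-2\alpha\dot m/V .$$
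Differentiating the identity $m\cdot v=\int a_v$ twice at fixed $v$ gives
$$\dot m\cdot v=\mathcal E(\dot u,v),\qquad\ddot m\cdot v=\mathcal E(\ddot u,v)+\int(\dot u^\circ)^2\,v^\circ\,d\mu . \tag{5.2}$$
Thus $\dot u=\alpha w^j$ modulo constants, where $w^j$ is defined by
$$\mathcal E(w^j,v)=v_j-\theta\cdot v\quad\text{for all }v,\qquad\theta\cdot w^j=0. \tag{5.3}$$
By (4.2) and (5.3), $a_{w^j}(x)=\mathcal E(g^x,w^j)=g^x_j$. This proves the formula for $\partial_j\mathcal U$. The first two bounds in (5.1) follow from (4.3).

For the third bound, let $g=\int h(x)g^x\,dx$ and
$$R(x,l)=h(x)-1/V-g^\circ(x,l).$$
By (4.3), $\int R^2d\mu\le C$. By (4.2) with $v=e_l$,
$$\int R(x,l)\,p_l(x)\,dx=0\qquad\text{for every }l. \tag{5.4}$$
We have $\ddot\Phi=\mathcal E(g,\ddot u)+\int(h-1/V)(\dot u^\circ)^2d\mu$. Together with (5.2), this gives
$$\alpha^{-2}\ddot\Phi=-\frac{2g_j}V+\int R\,\big((w^j)^\circ\big)^2d\mu . \tag{5.5}$$

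Write $(w^j)^\circ(x,l)=\delta_{jl}/m_j+Y_j(x,l)$. We need two bounds on $Y_j$.

First, (4.2) and (5.3) show that $w^j=e_j/m_j+\int q_j(x)g^x\,dx$ up to a constant. Hence $Y_j=-q_j+\big(\int q_j(x')g^{x'}dx'\big)^\circ$, and $\int Y_j^2\,d\mu\le C$.

Second, (5.3) with $v=e_l$ gives
$$Y_j(x,l)=\int q_l(x')\,g^{x'}_j\,dx'-g^x_j-\frac1V .$$
By (4.3), $\sum_jm_jY_j(x,l)^2\le CB$ for every $(x,l)$.

Now expand the square in (5.5). The term $\delta_{jl}/m_j^2$ drops out by (5.4). What remains of the integral is
$$2\int q_j(x)R(x,j)Y_j(x,j)\,dx+\int RY_j^2\,d\mu .$$
The second formula for $Y_j$ also shows $|Y_j|\le C$. So, by the Cauchy–Schwarz inequality, the square of this expression is at most
$$C\int q_j(x)R(x,j)^2\,dx+C\int R^2Y_j^2\,d\mu .$$
Multiplying by $m_j$ and summing gives at most $CB\int R^2d\mu\le CB$. The first term of (5.5) obeys the same bound, and $\xi_j=m_j/\alpha$. $\square$

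We now combine these bounds with concentration of measure, as is done for correctors in stochastic homogenization [18]. The second derivative in (5.1) is needed to handle the randomness of the positions. We use the tensorization of entropy, Herbst's argument and the Efron–Stein inequality in their standard forms [19].

**Proposition 5.** *In regime (A), for every real $\lambda$,*
$$\mathbb Ee^{\lambda\mathcal U(x)}\le C_{\lambda,\rho},\qquad\text{and}\qquad\operatorname{Var}F_\pm\to0. \tag{5.6}$$
*Furthermore,*
$$\mathbb P(\operatorname{osc}U>\delta\log V)\le1/V, \tag{5.7}$$
*where $\delta>0$ is arbitrary in regime (A), and $\delta=C\rho^{-1/2}\le1/2$ in regime (B).*

*Proof.* Let $|\lambda|\le\lambda_0$, where $\lambda_0$ is any fixed number in (A) and $\lambda_0=\sqrt\rho$ in (B). In this proof $C'$ may depend on $\lambda_0$ and $\rho$ in (A). In (B) it depends only on $\kappa$.

The pairs $(y_j,\xi_j)$ are independent; for $j>n$ we let $y_j$ be a dummy variable. Fix all pairs but the $j$-th, and write $\Phi=\varphi(y_j,t)$ with $t=\xi_j$.

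As $t\to0$, (3.3) shows that $|z_j|/|z|\to0$. Every limit point of the remaining moduli solves (3.4) with column $j$ deleted, and that solution is unique. So $\varphi(y_j,0+)=\varphi_0$ does not depend on $y_j$. The same is true for $F_\pm$.

Suppose first that $\sum_{l\ne j}\xi_l\ge n/2$, so that $\alpha\le2/\rho$ for all $t$. By (5.1), $|\lambda\varphi'|\le C'$. We also have
$$\int_0^\infty e^{\lambda(\varphi-\varphi_0)}e^{-t}\,dt\le C'.$$
In (A) this holds because $t\varphi'^2\le C/\rho$, whence $|\varphi-\varphi_0|\le C\sqrt{t/\rho}$. In (B) it holds because $|\lambda\varphi'|\le1/2$ when $\rho_0$ is large. Lemma A1, applied to $G=e^{\lambda\varphi/2}$, now bounds the entropy in the $j$-th pair:
$$\operatorname{Ent}_j(e^{\lambda\Phi})\le C'\lambda^2\,\mathbb E_j\Big[\xi_j\big((\partial_j\Phi)^2+(\partial_j^2\Phi)^2\big)e^{\lambda\Phi}\Big].$$

The event $\sum_{l\ne j}\xi_l<n/2$ has probability at most $e^{-cn}$. On it, the bound $|\Phi|\le CL$ gives $\operatorname{Ent}_j(e^{\lambda\Phi})\le C\lambda^2L^2e^{C\lambda_0L}$. Since $n=\rho L^d$, these events contribute $o(1)\lambda^2$ in total. By Jensen's inequality, $\mathbb Ee^{\lambda\Phi}\ge1$. Tensorization and (5.1) therefore yield
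$$\operatorname{Ent}(e^{\lambda\Phi})\le C'\lambda^2\rho^{-1}B\;\mathbb Ee^{\lambda\Phi}.$$
Herbst's argument gives $\log\mathbb Ee^{\lambda\Phi}\le C'\lambda^2B/\rho$.

In (A) this is the first claim of (5.6). In (B) it gives $\mathbb Ee^{\pm\sqrt\rho\,\Phi}\le V^C$. Markov's inequality and a union bound over a unit net of $CV$ points prove (5.7) in both regimes.

It remains to bound the variance in (A). By Lemma 4, $\partial_jF_\pm=\pm\alpha\int h_\pm(x)g^x_j\,dx$. We have $h_\pm\le e^{\pm\mathcal U}/V$, so Hölder's inequality and (4.4) give
$$|\partial_jF_\pm|\le\frac{C\alpha}{V^{1/2}\log V}\,\langle e^{\pm4\mathcal U}\rangle^{1/4}.$$
Apply the Efron–Stein inequality and (A.1), treating the exceptional events as before. Using the exponential moments just proved, we get $\operatorname{Var}F_\pm\le C_\rho(\log V)^{-2}$. $\square$

## 6. Restoration of unitary invariance

We return to all three regimes. Fix $r>k+\nu$, and let $W$ be the null space of the first $N-r$ rows. It has dimension $r$ and contains the zero mode $z$. We identify $W$ with $\mathbb C^r$ by a measurable choice of orthonormal basis.

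For a smooth real function $F$ on $\mathbb P^{N-1}$, define the energy
$$I(F)=\int_{\mathbb P(W)}\frac i{2\pi}\,\partial F\wedge\bar\partial F\wedge\Theta,\qquad\Theta=\sum_{j=0}^{r-2}\omega_0^j\wedge\omega^{r-2-j}.$$
Such mixed energies are a standard tool for comparing Monge–Ampère measures [20].

**Lemma 6.** *$I(F_\pm)\to0$ in probability.*

*Proof.* Let $H_0$ be the Hessian of $\log|z|^2$ with respect to $u$. Working modulo constant vectors, put
$$|\nabla F|^2=\sup_v\frac{(\partial_vF)^2}{H(v)},\qquad\tau=\operatorname{Tr}H^{-1}H_0 .$$
At a given point, diagonalize $\omega_0$ with respect to $\omega$. Its eigenvalues $t_a\ge0$ sum to $\tau$. In the same basis, the diagonal entries $f_a\ge0$ of $\frac i{2\pi}\partial F\wedge\bar\partial F$ sum to $|\nabla F|^2$. With sums over distinct indices,
$$\omega_0^j\wedge\omega^{N-1-j}=\frac{(N-1-j)!}{(N-1)!}\sum t_{a_1}\cdots t_{a_j}\;\omega^{N-1},$$
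$$\frac i{2\pi}\partial F\wedge\bar\partial F\wedge\omega_0^j\wedge\omega^{N-2-j}=\frac{(N-2-j)!}{(N-1)!}\sum f_{a_0}t_{a_1}\cdots t_{a_j}\;\omega^{N-1}.$$
The second form is thus at most $|\nabla F|^2/(N-1-j)$ times the first. The first satisfies
$$\omega_0^j\wedge\omega^{N-1-j}\le(2\tau/n)^j\,\omega^{N-1}. \tag{6.1}$$

We have $\partial_vF_\pm=\pm(\beta\cdot v-\theta\cdot v)$, where $\beta_l=\int h_\pm p_l\le\|h_\pm\|_\infty m_l$. Lemma 2 gives $|\nabla F_\pm|^2\le CV\psi(\|h_\pm\|_\infty)$. By Lemma 1(i),
$$\mathbb E[I(F_\pm)\mid y]\le\frac C\rho\sum_{j=0}^{r-2}\int\psi(\|h_\pm\|_\infty)\;\omega_0^j\wedge\omega^{N-1-j}. \tag{6.2}$$
Each measure on the right has mass one, and $\|h_\pm\|_\infty\le C$. So (6.2) is at most $Cr/\rho$, which settles regime (C).

In regimes (A) and (B) we need a bound on $\tau$. For $|z|=1$, $H_0(v)$ is the variance of $v$ under the weights $|z_l|^2$. Hence
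$$H_0(v)\le\sum_l|z_l|^2(v_l-\theta\cdot v)^2 .$$
Lemma 2 with $\beta=e_l$ and $K=1/m_l$, followed by (3.3), gives
$$\tau\le CV\sum_l|z_l|^2\Big(1+\frac1{m_l}\Big)\le CV\Big(1+\max_x\sum_ls_l(x)\Big).$$
The right side does not depend on $z$.

Divide $\Lambda$ into cubes with side between 1 and 2. By the Chernoff bound, there is an event $\mathcal Y$ of probability $1-o(1)$ on which each cube contains at most $C_\rho\log V$ of the points $y_l$. By (2.1), $s(x-y_l)$ is at most $C$ times the integral of $s(x-\cdot)$ over the cube containing $y_l$. So $\tau/n\le C_\rho\log V$ on $\mathcal Y$.

Insert (6.1) in (6.2), and recall that $\omega^{N-1}$ is the law of the zero mode. Using (3.2) and (5.7) with $\delta\le1/2$, we obtain
$$\mathbb E[1_{\mathcal Y}\,I(F_\pm)]\le C_{r,\rho}(\log V)^r\,\mathbb E\,\psi(\|h_\pm\|_\infty)\le C_{r,\rho}(\log V)^r\,V^{-1/4}\to0.\qquad\square$$

For a flat zero mode in regime (B), the right side of (6.2) is of order $1/(\rho L^2)$. This is the order of the inverse dimensionless conductance discussed in [11].

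**Proposition 7.** *(i) Given $(y,W)$, the law of the hyperplane of $W$ cut out by one further row converges weakly, in probability, to the unitarily invariant law.*

*(ii) There is a function $\Sigma_W$ of $(y,W)$ such that $\Sigma(z)/\Sigma_W\to1$ in probability.*

*Proof.* The term $j=r-2$ of $I(F)$ is a multiple of the ordinary Dirichlet energy on $\mathbb P(W)$. By the Poincaré inequality, the variance of $F$ under the invariant measure $\omega_0^{r-1}$ is at most $C_rI(F)$.

(i) For a fixed unit vector $z'\in W$ and a further row $b$, (3.1) gives
$$\mathbb E_b\log|b\cdot z'|^2=-F_+(z')+\text{const}.$$
Up to a constant, the left side is the logarithmic potential of the law of the direction of $b|_W$. Its variance tends to zero in probability by Lemma 6. Lemma A2 gives the claim.

(ii) Let $S=F_++F_-$, let $\bar S$ be its mean under $\omega_0^{r-1}$, and put $\Sigma_W=e^{\bar S/2}$. By (3.1),
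$$\omega^{r-1}-\omega_0^{r-1}=-\frac i{2\pi}\,\partial\bar\partial F_+\wedge\Theta .$$
Take $\chi(t)=\sqrt{1+t^2}-1$, so that $\chi(t)\le t^2$ and $|\chi'|\le1$. The form $\Theta$ is closed and positive. Stokes' theorem and the Cauchy–Schwarz inequality therefore give
$$\int_{\mathbb P(W)}\chi(S-\bar S)\,\omega^{r-1}\le C_rI(S)+\sqrt{I(S)\,I(F_+)} .$$
The right side tends to zero in probability. By Lemma 1(i), $\omega^{r-1}$ is the conditional law of $z$. $\square$

## 7. The microscopic spectrum

Let $W_0$ be the null space of $(M,\Gamma/\sqrt n)$. It has dimension $k+\nu$, and $z\in W_0\subset W$. Let $P$ be the orthogonal projection onto $W_0$, and let $\Pi:\mathbb C^N\to\mathbb C^k$ select the last $k$ coordinates. Define
$$\mathcal W_n=n\,\Sigma(z)^2\;\Pi P\Pi^\dagger,\qquad\mathcal G=(MM^\dagger)^{-1}.$$
We have $\Pi P\Pi^\dagger=1-\Gamma^\dagger(nMM^\dagger+\Gamma\Gamma^\dagger)^{-1}\Gamma=(1+\Gamma^\dagger\mathcal G\Gamma/n)^{-1}$. Therefore
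$$\mathcal W_n^{-1}=\frac1{n\Sigma(z)^2}+\frac{\Gamma^\dagger\mathcal G\,\Gamma}{n^2\Sigma(z)^2}. \tag{7.1}$$

**Proposition 8.** *For fixed $k$, $\mathcal W_n$ converges in law to the Wishart matrix $\mathcal W$ of (2.4), and it is asymptotically independent of $\log\Sigma(z)$.*

*Proof.* The statement does not involve $r$, which we choose at the end. Let $A$ be the $k\times r$ matrix of $\sqrt n\,\Sigma_W\,\Pi$ restricted to $W$. It is a function of $(y,W)$. Normalize $z$ and give it an independent uniform overall phase.

Given $(y,W)$, both $W_0$ and the line of $z$ are intersections of independent hyperplanes of $W$. Intersection is continuous at hyperplanes in general position. By Proposition 7(i), the conditional laws of $W_0$ and of $z$ therefore converge in probability to the invariant laws on the Grassmannian and on the sphere.

By (3.3) and Lemma 1(ii), the components of $\sqrt n\,\Sigma(z)\,\Pi z$ have independent uniform phases and squared moduli $n\xi_j/|\xi|$. With Proposition 7(ii), this shows that $Az$ converges to a standard Gaussian vector in $\mathbb C^k$.

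The matrices $A$ are tight. Indeed, $|Az|\ge\|A\|\,|e^\dagger z|$, where $e$ is a leading right singular vector of $A$. The quantity $|e^\dagger z|$ converges in law to the modulus of one coordinate of a uniform unit vector, which has no atom at zero.

Let $A_\infty$ be any subsequential limit in law. If $z_\infty$ is an independent uniform unit vector of $\mathbb C^r$, then $A_\infty z_\infty$ is standard Gaussian. For a unit vector $f\in\mathbb C^k$, the variable $|f^\dagger A_\infty z_\infty|^2$ is thus exponential. It is also $|A_\infty^\dagger f|^2$ times an independent $\mathrm{Beta}(1,r-1)$ variable. Comparing the first two moments gives
$$\mathbb E|A_\infty^\dagger f|^2=r,\qquad\mathbb E|A_\infty^\dagger f|^4=r(r+1).$$
By polarization,
$$\mathbb E\,\|A_\infty A_\infty^\dagger/r-1\|^2\le C_k/r. \tag{7.2}$$

Let $\hat P$ be an independent, invariantly distributed projection of rank $k+\nu$ in $\mathbb C^r$. By Proposition 7 and the tightness of $A$, the bounded Lipschitz distance between the laws of
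$$(\mathcal W_n,\log\Sigma(z))\qquad\text{and}\qquad(A\hat PA^\dagger,\log\Sigma_W)$$
tends to zero. Given $(y,W)$, the matrix $A\hat PA^\dagger$ has the law of $Q^{1/2}(r\hat P_k)Q^{1/2}$. Here $Q=AA^\dagger/r$, and $\hat P_k$ is the upper $k\times k$ corner of $\hat P$.

As $r\to\infty$, a fixed corner of a Haar unitary matrix, multiplied by $\sqrt r$, becomes standard Gaussian. Hence $r\hat P_k\Rightarrow\mathcal W$. Let first $n\to\infty$ and then $r\to\infty$, and use (7.2). $\square$

**Proof of parts 1 and 2 of the Theorem.** For every $k$, the variable $1/(\mathcal W^{-1})_{11}$ has the $\mathrm{Gamma}(\nu+1)$ law. In regime (A), (5.6) shows that $\Sigma(z)/\sigma_{n,k}\to1$ in probability, where
$$\sigma_{n,k}=\exp\tfrac12\mathbb E(F_++F_-)\in[1,C_\rho].$$
The upper bound follows from Jensen's inequality and does not depend on $k$.

By Proposition 8, (2.4) and a diagonal argument, we can let $k=k_n\to\infty$ so slowly that the following hold, with $\Sigma_n=\Sigma(z)$.

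- For every $l$, the $l$ smallest eigenvalues of $4k\mathcal W_n$ converge to $(\zeta_1^2,\dots,\zeta_l^2)$, asymptotically independently of $\log\Sigma_n$.
- The entry $(\mathcal W_n^{-1})_{11}$ is tight.
- In regime (A), $\Sigma_n/\sigma_{n,k}\to1$ in probability, and $\sigma_{n,k}\le C_\rho$.

Let $\Gamma_1$ be the first column of $\Gamma$. Given $M$, the ratio $X=\Gamma_1^\dagger\mathcal G\Gamma_1/\operatorname{Tr}\mathcal G$ is a convex combination of independent exponentials. Hence $\mathbb P(X\le t)\le e\,\mathbb Ee^{-X/t}\le et$. By (7.1),
$$\operatorname{Tr}\mathcal G=O_{\mathbb P}(n^2\Sigma_n^2), \tag{7.3}$$
where $O_{\mathbb P}$ means that the ratio is tight.

The eigenvalues of $\Gamma^\dagger\mathcal G\Gamma/k$ are the nonzero eigenvalues of $\mathcal G^{1/2}\Gamma\Gamma^\dagger\mathcal G^{1/2}/k$. A Gaussian computation gives
$$\mathbb E\Big[\big\|\mathcal G^{1/2}\Gamma\Gamma^\dagger\mathcal G^{1/2}/k-\mathcal G\big\|_{\rm HS}^2\ \Big|\ M\Big]=\frac{(\operatorname{Tr}\mathcal G)^2}k .$$
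By Weyl's inequality, (7.1) and (7.3), the $i$-th largest eigenvalue of $(4k\mathcal W_n)^{-1}$ equals
$$(2n\Sigma_n\lambda_i)^{-2}+O_{\mathbb P}(k^{-1/2}).$$
This proves (2.5) and the asymptotic independence. In regime (A) we replace $\Sigma_n$ by the number $\sigma_{n,k_n}$. $\square$

**Proof of part 3.** Keep the scale $\Sigma_n$ just constructed, and take a new probe $\Gamma$ with $k=1$. Since $\nu=0$, the zero mode is proportional to $(-M^{-1}\Gamma,\sqrt n)$. With probability tending to one, $\max_j\theta_j\le2\log n/n$. So (3.3) and (5.7) give, again with probability tending to one,
$$\|M^{-1}\Gamma\|_\infty^2\le\frac{2V^\delta\log n}n\,\big(n+|M^{-1}\Gamma|^2\big).$$
By (7.3), the last factor is $O_{\mathbb P}(n^2\Sigma_n^2)$.

Let $j$ be the index of the largest diagonal entry $\Delta$ of $(M^\dagger M)^{-1}$. Given $M$, the variable $|(M^{-1}\Gamma)_j|^2/\Delta$ is exponential. Hence $\Delta=O_{\mathbb P}(nV^\delta\Sigma_n^2\log n)$. The right singular vector $v$ of $M$ belonging to $\lambda_i$ satisfies $\|v\|_\infty^2\le\lambda_i^2\Delta$. By (2.5),
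$$\|v\|_\infty^2=O_{\mathbb P}(V^\delta\log n/n).$$
The left singular vectors obey the same bound, because $M^{\mathsf T}$ is the same model with profile $s(-x)$. Doubling $\delta$ absorbs the logarithm. $\square$

## 8. Conclusions

For the quenched instanton liquid with independent Gaussian overlaps, position dependence does not change the microscopic Dirac spectrum. In this model, the claim of [6] that space-time may be ignored is therefore correct. With overlaps decaying as $|x|^{-3}$ in four dimensions, it holds at every density with a finite non-random scale. In five or more dimensions it holds at every density even for exponentially decaying overlaps. At nonzero temperature and diverging density, the temperature affects only the overall scale, as it does in the mean field model below its transition.

Several questions remain open. We have shown that $\Sigma_n$ is bounded in regime (A), but not that it converges. In regime (B) we expect it to grow with the volume, in line with quenched chiral logarithms [21], and we have not proved this. The boundedness for instanton profiles uses the independence of the long range overlaps. It need not persist with true color orientations, for which simulations indicate a growing spectral density [11]. We have not treated fixed density at $T>0$, where a singular spectral density is observed numerically [9]. Finally, a fermion determinant or the deterministic Matsubara term of [6] would spoil the independence or the identical distribution of the rows, on which Lemma 1 depends.

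## Appendix A: Two elementary lemmas

We write $\operatorname{Ent}f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$.

**Lemma A1.** *Let $t$ be a mean one exponential variable, and let $y$ be independent of $t$. Let $G(y,t)$ be twice continuously differentiable in $t>0$, with $G$ and $G'$ bounded. Assume that $G(y,0+)=G_0$ for all $y$. Then*
$$\mathbb E(G-G_0)^2\le4\,\mathbb EG'^2. \tag{A.1}$$
*If in addition $G_0>0$ and $\mathbb E_tG^2\le KG_0^2$ for all $y$, then*
$$\operatorname{Ent}G^2\le C_K\,\mathbb E\big[t\,(G'^2+G''^2)\big].$$

*Proof.* Integration by parts gives $\mathbb E_t(G-G_0)^2=2\,\mathbb E_t(G-G_0)G'$. The Cauchy–Schwarz inequality then gives (A.1). Another integration by parts gives
$$\mathbb E_tG'^2=\mathbb E_t\big[t\,(G'^2-2G'G'')\big]\le\mathbb E_t\big[t\,(2G'^2+G''^2)\big]. \tag{A.2}$$

Decompose
$$\operatorname{Ent}G^2=\mathbb E_y\operatorname{Ent}_tG^2+\operatorname{Ent}_y\mathbb E_tG^2 .$$
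The Gaussian logarithmic Sobolev inequality [19], applied to radial functions in the plane, reads $\operatorname{Ent}_tG^2\le4\,\mathbb E_t[tG'^2]$. This bounds the first term.

For the second term, put $X=\mathbb E_tG^2/G_0^2\le K$. We have $\operatorname{Ent}X\le\mathbb E(X\log X-X+1)$, and $X\log X-X+1\le C_K(\sqrt X-1)^2$ on $[0,K]$. By the triangle inequality in $L^2$,
$$\operatorname{Ent}_y\mathbb E_tG^2\le C_K\,\mathbb E_y\Big(\sqrt{\mathbb E_tG^2}-G_0\Big)^2\le C_K\,\mathbb E(G-G_0)^2 .$$
Now use (A.1) and (A.2). $\square$

**Lemma A2.** *Let $r\ge2$, and let $\mu_n$ be probability measures on $\mathbb P^{r-1}$. Representing points by unit vectors, put*
$$\ell_n(z)=\int\log|b^\dagger z|^2\,d\mu_n(b).$$
*If the variance of $\ell_n$ under the invariant measure tends to zero, then $\mu_n$ converges weakly to the invariant measure.*

*Proof.* The space $L^2(\mathbb P^{r-1})$ is a sum of inequivalent irreducible representations $\mathcal H_l$, $l\ge0$, of the unitary group. The invariant kernel $\log|b^\dagger z|^2$ acts on $\mathcal H_l$ by a scalar $c_l$.

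The variable $t=|b^\dagger z|^2$ has density proportional to $(1-t)^{r-2}$. The zonal function of $\mathcal H_l$ is the orthogonal polynomial of degree $l$ for this weight. By the Rodrigues formula, for $l\ge1$ the scalar $c_l$ is a nonzero multiple of
$$\int_0^1\log t\;\frac{d^l}{dt^l}\big[t^l(1-t)^{l+r-2}\big]\,dt=-\frac{(l-1)!}{l+r-1}\ne0 .$$
Hence, for $Y\in\mathcal H_l$ with $l\ge1$,
$$\int Y\,d\mu_n=c_l^{-1}\int Y\ell_n\;\omega_0^{r-1}\to0 .$$
These functions and the constants span a dense subspace of the continuous functions. $\square$
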